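# Nearly Tight Uplink Bit Complexity of Featurewise Distributed LASSO for a Fixed Number of Nodes, Down to Accuracy $n^{-5/4}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the features of $n$ samples are split among $K$ nodes, the number of bits the nodes must upload is a basic cost of training a sparse model. We study this cost for $\ell_1$-constrained least squares with bounded entries, at least $n$ features per node, and expected excess empirical risk $\alpha$. Protocols may be randomized and fully interactive, and the downlink is free. For fixed $K\ge2$, large $n$, and small $\alpha\ge n^{-5/4}$, we show that the optimal cost is $\min\{\alpha^{-2},\,n+\sqrt{n/\alpha}\}$ up to logarithmic factors. For $K\le1/\alpha\le n$, we also determine the dependence on $K$: the cost is $\min\{\alpha^{-2},Kn\}$ up to logarithmic factors. The main step is a lower bound that is superlinear in $n$ and places no restriction on what the messages encode. It also shows that two nodes need $\Omega(n\sqrt\kappa)$ bits to halve the optimality gap of a sum of two $n$-dimensional quadratics with condition number $\kappa$, for all sufficiently large $\kappa\le n^{1/4}$. In this range, no protocol can send substantially fewer bits than accelerated gradient descent sends numbers.**

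***Index Terms*—Acceleration, communication complexity, distributed optimization, lower bounds, sparse optimization.**

## I. Introduction

In featurewise distributed learning, several organizations hold different attributes of the same individuals. None of them can evaluate a partial gradient alone, because the residual depends on everyone's features. Bellet *et al.* [2] handle this by running the Frank–Wolfe (FW) method and transmitting one feature per iteration, which costs $O(n/\alpha)$ numbers for excess risk $\alpha$. Lou and Cheung [1] single out the uplink as the resource to minimize, since it is also the channel through which private information leaves a node. They compress the transmitted features by sketching, under the assumption that each feature has a constant number of nonzero entries.

These works leave open how much uplink is necessary. A node may choose its message after arbitrary computation on all of its data, so lower bounds for gradient methods do not answer the question. This article answers it, up to logarithmic factors, for the LASSO over a polynomial range of accuracies.

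### A. Motivating Example: The Bit Cost of Acceleration

Two nodes hold strongly convex quadratics on $\mathbb R^n$ with condition number $\kappa$. Accelerated gradient descent halves the optimality gap of their sum after exchanging $O(\sqrt\kappa)$ gradients, that is, $O(n\sqrt\kappa)$ numbers. The classical bit lower bound of Tsitsiklis and Luo [3] counts the bits needed to describe a solution, and it has no factor $\sqrt\kappa$. It therefore leaves room for a protocol with cost about $n\log\kappa$. The same gap arises for the featurewise LASSO when $\alpha<1/n$.

### B. Contributions

*1) A Superlinear Lower Bound for Arbitrary Protocols:* Let two nodes hold independent random orthogonal $m\times m$ matrices $U$ and $V$. For sufficiently large $T\le m^{1/8}$, finding $q\ne0$ with $\|UVq-q\|\le\|q\|/T$ takes $\Omega(mT)$ bits (Theorem 4). This gives the $\Omega(n\sqrt\kappa)$ bound for large $\kappa\le n^{1/4}$ (Corollary 2).

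*2) The Uplink Complexity of the LASSO:* We give two algorithms and matching lower bounds (Corollary 1). For fixed $K\ge2$, the complexity has three regimes, up to logarithmic factors:

| Accuracy | Uplink bits |
|---|---|
| $\alpha\ge n^{-1/2}$ | $\alpha^{-2}$ |
| $n^{-1}\le\alpha\le n^{-1/2}$ | $n$ |
| $n^{-5/4}\le\alpha\le n^{-1}$ | $\sqrt{n/\alpha}$ |

For $K\le1/\alpha\le n$, the bounds are also tight in $K$. We do not obtain the dependence on $K$ in the third regime, or a matching bound below $n^{-5/4}$.

Section II reviews earlier work. Section III presents the algorithms, Section IV presents the lower bounds, and Section V concludes. The Appendices contain the proofs.

## II. Related Work

Table I lists the main notation.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ K,\ d$ | Samples, nodes, features per node |
| $\Vert\cdot\Vert$ | Euclidean norm or operator norm |
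| $\Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Frobenius norm, nuclear norm |
| $\ell$ | $\ln(ndK/\alpha)$ |
| $\tilde O,\ \tilde\Theta$ | Bounds up to powers of $\ell$ |
| $c,c_i,C_i,n_0,m_0,T_0,\alpha_0,\kappa_0$ | Positive absolute constants |

### A. Featurewise Distributed Sparse Optimization

The algorithms of [1] and [2] build on FW [4]. Bellet *et al.* also give an $\Omega(n/\alpha)$ lower bound for deterministic methods that transmit the selected features. Recent work [5] studies the bits needed for statistical estimation under a sparse regression model. Our problem is optimization on arbitrary bounded data.

### B. Lower Bounds for Restricted Algorithms

Lower bounds of order $\sqrt\kappa$ on the number of rounds are known when the iterates obey a span condition, for both samplewise [6] and featurewise [7] partitions. Randomized lower bounds are known when the matrix is accessed only through matrix–vector products [8]–[10]. Neither type of result covers arbitrary messages.

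### C. Lower Bounds in Bits

Tsitsiklis and Luo [3] prove a bound of order $n\log(1/\alpha)$ for convex optimization, and [11] extends such bounds to many machines. Bounds quadratic in the dimension are known for linear systems without a conditioning assumption [12], and for one-pass streaming [13]. Further upper and lower bounds for regression and linear programming appear in [14].

### D. Techniques Used in This Article

Algorithm 1 combines the active feature sharing of [1], [2] with entry sampling as in [15]. Algorithm 2 combines entropy smoothing [16] with accelerated coordinate descent [17], [18]. Theorem 3 is in the spirit of the gap-Hamming bounds [19], [20].

For Theorem 4, we view posterior means as martingales and add messages that remove directions of large variance. This device comes from Girish, Sinha, Tal, and Wu [21], who use it to bound Fourier growth. We also use the classical positivity of the Poisson kernel of a contraction. The new steps are a trace estimate for products of the two martingales and its combination with that positivity.

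### E. Summary and Comparison of Related Work

**TABLE II: Lower Bounds**

| Reference | Resource | Arbitrary interactive messages | Polynomial in $\kappa$ |
|---|---|---|---|
| [6], [7] | Rounds | No | Yes |
| [9], [10] | Matrix–vector products | No | Yes |
| [3], [11], [12], [14] | Bits | Yes | No |
| This article | Bits | Yes | Yes, for $\kappa\le n^{1/4}$ |

*Discussion 1:* To our knowledge, no earlier bound for unrestricted protocols contains the product of the dimension and a power of the condition number.

## III. Uplink-Efficient Algorithms

### A. Problem Formulation

Node $k$ holds $A_k\in[-1,1]^{n\times d}$, and $y\in[-1,1]^n$ is public. With $A=[A_1,\dots,A_K]$, the problem is

$$f^*=\min_{\|x\|_1\le1}f(x),\qquad f(x)=\frac1{2n}\|Ax-y\|^2. \tag{1}$$

The server has no features, and the downlink is free. We may therefore assume that everyone sees every uplink bit. The previous bits and the public coins determine who speaks next and when the protocol ends. Computation and interaction are unrestricted.

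*Definition 1 (Uplink Complexity):* A protocol has accuracy $\alpha$ if each node outputs its own block of a feasible $x$ and $\mathbb Ef(x)-f^*\le\alpha$ on every input. Its cost is the maximum total number of uplink bits. The least cost of such a protocol is $\mathsf C=\mathsf C(n,d,K,\alpha)$.

Throughout, $0<\alpha\le1/2$. A *signed feature* is a column of $A$ or its negative, and there are $N=2Kd$ of them. Every distribution on signed features defines a feasible $x$.

### B. Algorithm Overview

At low accuracy, FW needs the residual only through its inner products with the features. A few fresh random entries of each active feature suffice, because their errors average out across iterations.

At high accuracy, we work with the smoothed dual

$$D(\pi)=\tfrac12\|\pi\|^2+\langle y,\pi\rangle+\nu\ln\sum_a e^{-\langle a,\pi\rangle/\nu},\qquad \nu=\frac{n\alpha}{2\ln N},$$

where the sum runs over signed features. Let $Z_k(\pi)$ be node $k$'s part of this sum. Let $p_k(\pi)$ be the distribution on its signed features with probabilities proportional to the summands. One partial derivative of $D$ then requires only two scalars from each node.

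### C. Algorithm Description

**Algorithm 1: FW With Sampled Active Features**

Start from $x^0=0$ and $\hat q^0=0$. For $t=1,\dots,R$, with $\gamma_t=2/(t+1)$:

1. Each node finds its signed feature $a$ minimizing $\langle a,\hat q^{t-1}-y\rangle/n$, and sends this value to within $\alpha/8$.
2. The server selects the node with the smallest report. Call its feature $a^t$. The server broadcasts independent uniform indices $i_1,\dots,i_S\in[n]$.
3. That node sends independent signs $\xi_j$ with means $a^t_{i_j}$.
4. The server broadcasts $\hat q^t=(1-\gamma_t)\hat q^{t-1}+\gamma_t\frac nS\sum_j\xi_je_{i_j}$. All nodes multiply their coefficients by $1-\gamma_t$, and the selected node adds weight $\gamma_t$ to $a^t$.

**Algorithm 2: Accelerated Dual Coordinate Descent**

Set $L=1+1/\nu$, $\theta=1/(n\sqrt L)$, $\xi=\theta\alpha/(100L)$, and $\pi=v=0$. Repeat $\lceil\theta^{-1}\ln(100nL/\alpha)\rceil$ times:

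1. The server broadcasts $w=(\pi+\theta v)/(1+\theta)$ and a uniform $i\in[n]$.
2. Node $k$ sends $\ln Z_k(w)$ and $u_k=\mathbb E_{a\sim p_k(w)}a_i$ to within $\xi/10$, keeping the latter in $[-1,1]$.
3. Using the reported values, the server computes $\hat g=w_i+y_i-\sum_kZ_ku_k/\sum_kZ_k$.
4. It sets $\pi\leftarrow w-\hat ge_i/L$ and $v\leftarrow(1-\theta)v+\theta w-\hat ge_i/\sqrt L$, and clips $v$ to $[-2,2]^n$.

Finally, the nodes report $\ln Z_k(\pi)$ to the same precision. Node $k$ outputs $p_k(\pi)$ multiplied by its reported share of $\sum_jZ_j(\pi)$.

### D. Analysis of the Algorithms

*Theorem 1:* With $R=\lceil32/\alpha\rceil$ and a suitable $S=O(\ell/\alpha)$, Algorithm 1 has accuracy $\alpha$ and cost $O(\ell(\alpha^{-2}+K/\alpha))$.

*Theorem 2:* Algorithm 2 has accuracy $\alpha$ and cost $O\big(K\ell^2(n+\sqrt{n\ell/\alpha})\big)$.

Both theorems are proved in Appendix A.

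## IV. Lower Bounds for Arbitrary Protocols

### A. Moderate Accuracy

*Theorem 3:* If $d\ge n\ge n_0$, $\alpha\le\alpha_0$, and $2\le K\le\min\{n,1/\alpha\}$, then

$$\mathsf C\ge c\min\{\alpha^{-2},Kn\}.$$

The proof is in Appendix B.

*Remark 1:* All our lower bounds apply in particular to differentially private protocols. At the excess risk $\tilde O(n^{-2/3})$ targeted in [1], two nodes with polynomially many features need $\Omega(n)$ bits. The $\tilde O(Kn^{2/3})$ uplink stated there for sparse features therefore cannot extend to general bounded features, even without privacy.

### B. The Approximate Fixed Vector Problem

*Theorem 4:* Let $m\ge m_0$ and $T_0\le T\le m^{1/8}$. Nodes 1 and 2 hold independent Haar-distributed $U,V\in O(m)$, respectively. Suppose that, with probability at least $1/3$, node 2 outputs $q\neq0$ with

$$\|UVq-q\|\le\|q\|/T. \tag{2}$$

Then the protocol costs more than $mT/5000$ bits.

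A solution can be certified with $O(m\log T)$ bits, by exhibiting rounded versions of $q$ and $Vq$. The proof must therefore use how the protocol finds the solution. It rests on three lemmas.

Consider a deterministic protocol on $(U,V)$ with exactly $B$ bits. Put $b=\lceil\log_2m\rceil$ and $\delta=20b/m$, and let $k\ge\max\{1,10B/m\}$.

*Lemma 1 (Low-Variance Posteriors):* There is a filtration $(\mathcal F_s)_{s=0}^B$ such that $\mathcal F_B$ determines the transcript and the martingales $U_s=\mathbb E[U\mid\mathcal F_s]$, $V_s=\mathbb E[V\mid\mathcal F_s]$ have the following properties.

1. $U_0=V_0=0$, and $U,V$ are independent given $\mathcal F_s$.
2. At most one martingale moves from time $s$ to $s+1$, and $\mathcal F_s$ determines which.
3. For all unit $a,a'$, the variances of $a^\top Ua'$ and $a^\top Va'$ given $\mathcal F_s$ are at most $\delta$.
4. $\mathbb E(\|U_B\|_F^2+\|V_B\|_F^2)\le k$.

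*Lemma 2 (Small Traces):* There is a stopping time $\tau\le B$ with $\Pr(\tau<B)\le1/6$ such that, for all $j\ge1$,

$$\big|\mathbb E\operatorname{tr}(U_\tau V_\tau)^j\big|\le64j^2(b+1)^5k^{3/2}\delta^{1/2}.$$

*Lemma 3 (Positivity):* Let $X$ be a real square matrix with $\|X\|\le1$, let $0\le z<1$, and put $\Phi(X)=\sum_{j\ge1}z^j\operatorname{tr}X^j$. Then $\Phi(X)\ge-1-2\|X\|_*$. If some unit $q$ satisfies $\|Xq-q\|\le(1-z)/2$, then

$$\Phi(X)\ge\frac1{2(1-z)}-1-2\|X\|_*.$$

*Discussion 2:* The matrix $U_BV_B$ is the publicly known part of $UV$, and its expected nuclear norm is $O(B/m)$. An approximate fixed vector contributes order $T$ to $\Phi$ when $1-z$ has order $1/T$. Lemma 2 forces this contribution to be canceled on average. By Lemma 3, canceling it requires nuclear norm of order $T$, and hence order $mT$ bits. Appendix C gives the proofs.

### C. High Accuracy

*Theorem 5:* If $d\ge n\ge n_0$, $K\ge2$, and $\alpha\le1/n$, then

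$$\mathsf C\ge c\min\Big\{\sqrt{\frac n{\alpha\ln n}},\ n^{9/8}\Big\}.$$

Theorems 1–3 and 5 together give the characterization.

*Corollary 1:* Let $d\ge n\ge n_0$ and $\alpha\le\alpha_0$.

1. If $2\le K\le1/\alpha\le n$, then $\mathsf C=\tilde\Theta(\min\{\alpha^{-2},Kn\})$.
2. If $K\ge2$ is fixed and $\alpha\ge n^{-5/4}$, then $\mathsf C=\tilde\Theta(\min\{\alpha^{-2},\,n+\sqrt{n/\alpha}\})$.

### D. Extension to Strongly Convex Optimization

*Corollary 2:* Let $n\ge n_0$ and $\kappa_0\le\kappa\le n^{1/4}$. Two nodes hold quadratics $f_1,f_2$ on $\mathbb R^n$ whose Hessians have eigenvalues in $[\mu,\kappa\mu]$, with $\mu>0$. Put $F=f_1+f_2$. Suppose that, on every such input, a designated node outputs with probability at least $1/2$ a point $x$ with

$$F(x)-\min F\le\tfrac12\big(F(0)-\min F\big).$$

Then the protocol costs at least $cn\sqrt\kappa$ bits.

Theorem 5 and Corollary 2 are proved in Appendix D.

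## V. Conclusion

We determined the uplink complexity of the featurewise LASSO up to logarithmic factors, for a fixed number of nodes when $\alpha\ge n^{-5/4}$, and for all $K\le1/\alpha$ when $\alpha\ge1/n$. The same argument shows that the factor $n\sqrt\kappa$ of accelerated methods is necessary in bits when $\kappa\le n^{1/4}$.

The restriction on the range comes from the error term in Lemma 2. It remains open whether $\Omega(n\sqrt\kappa)$ holds up to $\kappa=n^2$, and whether the factor $K$ multiplying $\sqrt{n/\alpha}$ in Theorem 2 is necessary. Algorithms 1 and 2 carry no privacy guarantee.

## Appendix A: Proofs of the Upper Bounds

*Proof of Theorem 1:* Let $\zeta_t=\max_a\langle a,\hat q^t-Ax^t\rangle/n$, the maximum being over signed features. Round $r$ has weight $2r/(t(t+1))\le2/t$ in $\hat q^t$. Each term in the maximum is thus a sum of $tS$ martingale differences bounded by $4/(tS)$. Hoeffding's lemma gives

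$$\mathbb E\zeta_t\le\sqrt{32\ln N/(tS)},\qquad \zeta_0=0.$$

The feature $a^t$ minimizes the true linearization of $f$ to within $2\zeta_{t-1}+\alpha/4$. Also, $\|a^t-Ax^{t-1}\|^2/(2n)\le2$. Hence $h_t=f(x^t)-f^*$ satisfies

$$h_t\le(1-\gamma_t)h_{t-1}+\gamma_t(2\zeta_{t-1}+\alpha/4)+2\gamma_t^2.$$

Multiplying by $t(t+1)$ and summing yields

$$\mathbb Eh_R\le\alpha/4+8/R+O\big(\sqrt{\ln N/(RS)}\big),$$

which is at most $\alpha$ for a suitable $S=O(\ell/\alpha)$. Since $\|\hat q^t\|_1\le n$, all reported values lie in $[-2,2]$. A round therefore costs $S+O(K\ell)$ bits. ∎

*Proof of Theorem 2:* Let $x(\pi)$ be the feasible point with weights proportional to $e^{-\langle a,\pi\rangle/\nu}$. Then $\nabla D(\pi)=\pi+y-Ax(\pi)$. The Hessian of $D$ is at least $I$ and has diagonal entries at most $L$, so it is at most $nLI$.

For every $x$,

$$nf(x)=\langle\pi,Ax-y\rangle-\tfrac12\|\pi\|^2+\tfrac12\|Ax-y-\pi\|^2.$$

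The Gibbs variational principle gives $\langle\pi,Ax(\pi)\rangle\le\min_a\langle\pi,a\rangle+\nu\ln N$. Writing $\pi^*$ for the minimizer of $D$, we obtain

$$f(x(\pi))-f^*\le\frac{\|\nabla D(\pi)\|^2}{2n}+\frac\alpha2\le L\big(D(\pi)-D(\pi^*)\big)+\frac\alpha2. \tag{3}$$

The point $\pi^*=Ax(\pi^*)-y$ lies in $[-2,2]^n$. So do all iterates, because the new $\pi_i$ is a convex combination of $w_i$ and a number in $[-2,2]$.

Put $\mathcal E=D(\pi)-D(\pi^*)+\frac12\|v-\pi^*\|^2$. Initially $\mathcal E\le\|\nabla D(0)\|^2\le4n$. First suppose that $\hat g$ is exact. Write $g=\nabla D(w)$ and $\bar v=(1-\theta)v+\theta w$. Clipping does not increase the distance to $\pi^*$, so the new iterates satisfy

$$\mathbb ED(\pi^+)\le D(w)-\frac{\|g\|^2}{2nL},$$

$$\tfrac12\mathbb E\|v^+-\pi^*\|^2\le\tfrac12\|\bar v-\pi^*\|^2-\theta\langle g,\bar v-\pi^*\rangle+\frac{\|g\|^2}{2nL}.$$

Since $\theta(v-w)=w-\pi$, strong convexity gives

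$$-\theta\langle g,\bar v-\pi^*\rangle=(1-\theta)\langle g,\pi-w\rangle+\theta\langle g,\pi^*-w\rangle\le(1-\theta)D(\pi)+\theta D(\pi^*)-D(w)-\tfrac\theta2\|w-\pi^*\|^2.$$

Add these bounds and use convexity of $\|\cdot-\pi^*\|^2$ at $\bar v$. The result is $\mathbb E\mathcal E^+\le(1-\theta)\mathcal E$.

Rounding changes the node shares by at most $\xi/2$ in $\ell_1$, so it changes $\hat g$ by at most $\xi$. On the box, $|\partial_iD|\le4$ and $|v_i-\pi_i^*|\le4$. Thus rounding adds at most $8\xi$ to $\mathcal E^+$. At termination,

$$\mathbb E\mathcal E\le\frac{4\alpha}{100L}+\frac{8\xi}\theta=\frac{0.12\,\alpha}L.$$

The final rounding changes $f$ by at most $\xi$, so (3) gives accuracy $\alpha$. Since $|\ln Z_k|\le\ln N+2n/\nu$ on the box, each message has $O(\ell)$ bits. There are $O(n\sqrt L\,\ell)$ iterations. ∎

## Appendix B: Proof of Theorem 3

We use the rectangle property: in a deterministic protocol with independent inputs, the inputs remain independent given the transcript. Unused nodes and columns are filled with zeros.

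For a random $a\in\{\pm1\}^m$, write $\mathcal D(a)=m\ln2-H(a)$, with entropy in nats.

*Lemma 4:* If $a,a'\in\{\pm1\}^m$ have covariance matrices $\Sigma,\Sigma'$, then

$$\mathbb E\,a^\top\Sigma'a\ge m-2\mathcal D(a)-2\mathcal D(a').$$

*Proof:* Take Cholesky factorizations $\Sigma=PP^\top$ and $\Sigma'=QQ^\top$ with $P$ lower triangular and $Q$ upper triangular. Then $P_{ii}^2\in[0,1]$ is the squared error of the best affine prediction of $a_i$ from $a_{<i}$. Hence $1-P_{ii}^2\le\mathbb E(\mathbb E[a_i\mid a_{<i}])^2$.

Pinsker's inequality and the chain rule give $\sum_i(1-P_{ii}^2)\le2\mathcal D(a)$. The same argument in reverse order applies to $Q$. Since $P^\top Q$ is triangular,

$$\mathbb E\,a^\top\Sigma'a\ge\operatorname{tr}(\Sigma\Sigma')=\|P^\top Q\|_F^2\ge\sum_iP_{ii}^2Q_{ii}^2\ge\sum_i(P_{ii}^2+Q_{ii}^2-1).\qquad∎$$

We first prove the following claim. If $C_1K\le m\le n/2$ and $\alpha<c_1/\sqrt{Km}$, then $\mathsf C>Km/8$.

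*1) Instance:* Let $s=\lceil\sqrt{Km}\rceil\ge K$. Node 1 holds a uniform $G_1\in\{\pm1\}^{m\times s}$. Each other node holds one column of an independent uniform $G_2\in\{\pm1\}^{m\times(K-1)}$. Put $G=[G_1,G_2]$.

By the standard covariance estimate [22, Thm. 4.6.1], there is an absolute $C_0$ such that, with probability at least $1-2e^{-s}$,

$$\|G^\top G/m-I\|\le\epsilon:=C_0\sqrt{s/m}. \tag{4}$$

By taking $C_1$ large, we make $\epsilon\le1/4$ as small as needed and $s$ as large as needed.

Put $\omega=1/(2+8C_0)$ and $\rho=\lfloor n/(2m)\rfloor$. Repeat each row of $G$ exactly $\rho$ times, with label zero. Add $\rho m$ rows with label $\omega$, in which the features of node 1 are zero and the other $K-1$ features are one. All remaining rows are zero. Then $f=\frac{\rho m}{2n}\Lambda$, where $\frac{\rho m}{2n}\ge\frac18$ and

$$\Lambda(x,t)=\|G_1x+G_2t\|^2/m+(\mathbf 1^\top t-\omega)^2.$$

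*2) Consequences of Accuracy:* Assume (4). Then $\Lambda$ is within a factor $1\pm\epsilon$ of $\|x\|^2+\|t\|^2+(\mathbf 1^\top t-\omega)^2$. The latter has minimum $\omega^2/K$, attained at $(0,\bar t)$ with $\bar t=(\omega/K)\mathbf 1$. If $e$ denotes the excess of $\Lambda(x,t)$ over its unconstrained minimum, it follows that

$$\|x\|^2+\|t-\bar t\|^2\le4\epsilon\omega^2/K+2e. \tag{5}$$

The unconstrained minimizer thus has $\|t^*\|\le2\omega/\sqrt K$. Its normal equations and (4) give $\|x^*\|\le2\epsilon\|t^*\|$. Its $\ell_1$ norm is at most $2\omega+4\epsilon\omega\sqrt{s/K}\le1$, so it is feasible. Consequently $e\le8(f-f^*)$.

Minimizing over $x$ alone shows that $\|G_1^\top(G_1x+G_2t)/m\|^2\le2e$. Together with (4) and (5), this gives

$$\Xi:=\|G_1^\top(G_1x+G_2\bar t)/m\|^2\le5e+8\epsilon^3\omega^2/K.$$

Even when (4) fails, $\Xi\le4s$. For large $C_1$, a protocol of accuracy $\alpha$ therefore satisfies

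$$\mathbb E\Xi\le40\alpha+\frac{8\epsilon^3\omega^2}K+8se^{-s}\le40\alpha+\frac{\omega^2s}{8Km}. \tag{6}$$

*3) Consequences of Low Cost:* Suppose that the cost is $B\le Km/8$. Fix the coins and a transcript of probability $p$. The conditional values of $\mathcal D$ for all columns of $G$ sum to at most $\ln(1/p)$.

Given also $G_1$, the output $x$ is fixed, while the columns of $G_2$ keep their independent conditional laws. Bound each squared coordinate in $\Xi$ below by its conditional variance, and apply Lemma 4 to each pair of columns from $G_1$ and $G_2$. Since $K-1\le s$ and $\mathbb E\ln(1/p)\le B\ln2$,

$$\mathbb E\Xi\ge\frac{\omega^2s}{K^2m^2}\big((K-1)m-2B\ln2\big)\ge\frac{\omega^2s}{4Km}.$$

This contradicts (6) when $c_1=\omega^2/320$, proving the claim.

*4) Parameters:* Put $W=\min\{\alpha^{-2},Kn\}$. The hypotheses give $W/K\ge\sqrt W\ge K$. Apply the claim with $m=\lfloor c_2W/K\rfloor$ and $\max\{2,\lfloor c_3K\rfloor\}$ nodes. Its conditions hold if $c_2<\min\{1/2,c_1^2\}$, $c_3$ is small enough, and $W$ is large enough. The resulting bound is $\Omega(W)$. ∎

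## Appendix C: Proof of Theorem 4

*Proof of Lemma 1:* We first show that every event $E$ of probability $p>0$ satisfies

$$\|\mathbb E[U\mid E]\|_F^2\le(6/m)\ln(1/p). \tag{7}$$

Write an $m\times m$ standard Gaussian matrix in polar form $G=US$. Here $U$ is Haar and independent of $S$, and $\mathbb ES=\gamma I$. A uniformly chosen singular value $\sigma$ of $G$ has $\mathbb E\sigma^2=m$ and $\mathbb E\sigma^4=m(2m+1)$. Hölder's inequality gives $\gamma^2=(\mathbb E\sigma)^2\ge m/3$.

By Jensen's inequality, every matrix $W$ satisfies

$$p\,e^{\langle W,\mathbb E[U\mid E]\rangle}\le\mathbb Ee^{\langle W,U\rangle}\le\mathbb Ee^{\langle W,G\rangle/\gamma}\le e^{3\|W\|_F^2/(2m)}.$$

Taking $W=(m/3)\mathbb E[U\mid E]$ proves (7).

The probability of a transcript is the product of the probabilities of the two sides of its rectangle. Moreover, its entropy in bits is at most its expected length. Hence, for any deterministic protocol of expected length $B'$, the final posterior means satisfy

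$$\mathbb E(\|\bar U\|_F^2+\|\bar V\|_F^2)\le5B'/m. \tag{8}$$

We now augment the given protocol. After each original bit, its sender checks property 3 for its own matrix, conditional on the whole augmented transcript. Suppose, for example, that $\operatorname{Var}(a^\top Ua')>\delta$ for a pair chosen as a function of that transcript. The sender then announces which of $2^b$ equal subintervals of $[-1,1]$ contains $a^\top Ua'$. It repeats this until no such pair remains. The original protocol ignores these extra messages.

After an extra message, the variance of the announced quantity is at most $m^{-2}\le\delta/2$. The corresponding increment of the posterior mean therefore has expected squared Frobenius norm at least $\delta/2$.

Truncate the augmented protocol after any fixed number of extra messages, and let $N'$ be the number sent. Orthogonality of martingale increments and (8) give

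$$\frac{10b}m\,\mathbb EN'\le\frac5m\,(B+b\,\mathbb EN').$$

Thus $b\,\mathbb EN'\le B$, whatever the truncation. The untruncated protocol terminates almost surely and has expected length at most $2B$.

Let $\mathcal F_s$ be generated by the transcript through the $s$th original bit and its extra messages. Properties 1 and 2 follow from the rectangle property. Property 3 holds at time zero, when the variances are $1/m$, and later by construction. Property 4 is (8). ∎

*Proof of Lemma 2:* All $U_s$ and $V_s$ have operator norm at most one.

*1) Recording the Known Directions:* For each $l=1,\dots,b$, maintain an orthonormal list, initially empty. At time $s$, as long as there are $Z\in\{U,U^\top,V,V^\top\}$ and a unit $a$ orthogonal to the list with $\|Z_sa\|>2^{-l}$, append $a$.

A vector appended at time $s$ is $\mathcal F_s$-measurable. By Jensen's inequality,

$$\mathbb E\Big[\sum_Z\|Z_Ba\|^2\Bigm|\mathcal F_s\Big]\ge4^{-l}.$$

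Sum over the list and use its orthonormality and property 4. The expected final length of list $l$ is at most $2k4^l$.

Let $\tau$ be the first time at which some list $l$ is longer than $12bk4^l$, or $B$ if there is no such time. Markov's inequality gives $\Pr(\tau<B)\le1/6$.

Let $P_s^l$ be the orthogonal projection onto the span of lists $1,\dots,l$ at time $s$. Put $P_s^0=0$ and $P_s^{b+1}=I$. For $s<\tau$ and $1\le l\le b+1$,

$$\operatorname{rank}P_s^l\le16bk4^l,\qquad\|Z_s(I-P_s^{l-1})\|\le2^{1-l}. \tag{9}$$

*2) Movement Between Known Directions:* Write $\Delta_s=U_{s+1}-U_s$ and

$$e_{l,l'}=\mathbb E\sum_{s<\tau}\|P_s^l\Delta_sP_s^{l'}\|_F^2.$$

Property 4 gives $e_{l,l'}\le k$.

For a second bound, choose orthonormal bases $(a_i)$ and $(a'_{i'})$ of the two ranges, extending them as the ranges grow with $s$. Fix $i,i'$, and let $\rho$ be the first time at which both vectors are defined. They are $\mathcal F_\rho$-measurable. On the event that this time occurs, property 3 gives

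$$\mathbb E\Big[\sum_{s\ge\rho}(a_i^\top\Delta_sa'_{i'})^2\Bigm|\mathcal F_\rho\Big]\le\operatorname{Var}(a_i^\top Ua'_{i'}\mid\mathcal F_\rho)\le\delta.$$

By (9), only indices $i\le16bk4^l$ and $i'\le16bk4^{l'}$ occur before $\tau$. Hence $e_{l,l'}\le\delta(16bk)^24^{l+l'}$. The geometric mean of the two bounds is

$$e_{l,l'}\le16b\,k^{3/2}\delta^{1/2}\,2^{l+l'}. \tag{10}$$

*3) Drift of the Trace:* Consider a step $s<\tau$ at which node 1 speaks. Put $Y=(V_sV_s^\top)^{1/4}$ and $Y'=(V_s^\top V_s)^{1/4}$. The singular value decomposition gives $V_s=YOY'$ with $O$ orthogonal.

For $t\in[0,1]$, let $X_t=U_s+t\Delta_s$ and $h(t)=\operatorname{tr}(X_tV_s)^j$. Then

$$h''(t)=j\sum_{r+r'=j-2}\operatorname{tr}(\Delta_sW_r\Delta_sW_{r'}),\qquad W_r=V_s(X_tV_s)^r.$$

Since $\|X_t\|\le1$, we can write $W_r=YN_rY'$ with $\|N_r\|\le1$. With $\tilde\Delta_s=Y'\Delta_sY$, each summand equals $\operatorname{tr}(\tilde\Delta_sN_r\tilde\Delta_sN_{r'})$. Its absolute value is at most $\|\tilde\Delta_s\|_F^2$. Therefore

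$$|h(1)-h(0)-h'(0)|\le\tfrac12j^2\|\tilde\Delta_s\|_F^2,\qquad\mathbb E[h'(0)\mid\mathcal F_s]=0. \tag{11}$$

The projections $Q^l=P_s^l-P_s^{l-1}$, $1\le l\le b+1$, sum to $I$. By (9),

$$\|Y'Q^l\|^2\le\|Y'^2Q^l\|=\|V_sQ^l\|\le2^{1-l},$$

and similarly $\|Q^lY\|^2\le2^{1-l}$. Expand $\Delta_s=\sum_{l,l'}Q^l\Delta_sQ^{l'}$ and apply Cauchy–Schwarz to get

$$\|\tilde\Delta_s\|_F^2\le4(b+1)^2\sum_{l,l'}2^{-l-l'}\|P_s^l\Delta_sP_s^{l'}\|_F^2.$$

By (10), $\mathbb E\sum_{s<\tau}\|\tilde\Delta_s\|_F^2\le64(b+1)^5k^{3/2}\delta^{1/2}$. The steps of node 2 satisfy the same bound, by cyclicity of the trace. The initial trace is zero, so summing (11) over both nodes proves the lemma. ∎

*Proof of Lemma 3:* Let $R=(I-zX)^{-1}$, so that $\Phi(X)=\operatorname{tr}(R-I)$. For $v=(I-zX)u$,

$$2\langle v,Rv\rangle-\|v\|^2=\|u\|^2-z^2\|Xu\|^2\ge0. \tag{12}$$

Split the singular value decomposition as $X=X_1+X_2$, where $X_1$ contains the singular values above $1/2$. Then $\rho=\operatorname{rank}X_1\le2\|X_1\|_*$. For $R_2=(I-zX_2)^{-1}$, we have $\|R_2-I\|_*\le2\|X_2\|_*$. Also, $R-R_2=zRX_1R_2$ has rank at most $\rho$.

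Fix any unit $q$. Choose an orthonormal basis consisting of $q$, a basis of $\ker(R-R_2)\cap q^\perp$, and at most $\rho$ further vectors. The second group contributes at least $-\|R_2-I\|_*$ to $\operatorname{tr}(R-I)$. By (12), each vector of the third group contributes at least $-1/2$. Hence

$$\Phi(X)\ge\langle q,Rq\rangle-1-2\|X\|_*.$$

The first claim follows from (12). For the second, use the identity $(1-z)Rq=q+zR(Xq-q)$ and the bound $\|R\|\le1/(1-z)$. They give $(1-z)\langle q,Rq\rangle\ge1/2$. ∎

*Proof of Theorem 4:* Suppose that the cost is at most $mT/5000$. Fix the coins so that the success probability remains at least $1/3$.

Take a $1/T$-net of the unit sphere with at most $(3T)^m$ points, and append a verification step. Node 2 sends the net point $\hat q$ nearest to $q/\|q\|$, or any net point if $q=0$. It also sends the net point $\hat w$ nearest to $V\hat q$. Node 1 announces acceptance if $\|U\hat w-\hat q\|\le4/T$.

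Condition (2) implies acceptance. Conversely, acceptance implies $\|UV\hat q-\hat q\|\le5/T$.

For large $T_0$, the extended protocol can be padded to a fixed length $B\le mT/2400$. Apply Lemmas 1 and 2 with $k=T/240$. The vector $\hat q$ and the acceptance bit are $\mathcal F_B$-measurable. On acceptance, conditional independence gives

$$\|U_BV_B\hat q-\hat q\|=\big\|\mathbb E[UV\hat q-\hat q\mid\mathcal F_B]\big\|\le5/T.$$

With probability at least $1/6$, the protocol accepts and $\tau=B$. Moreover,

$$\mathbb E\|U_\tau V_\tau\|_*\le\tfrac12\mathbb E(\|U_\tau\|_F^2+\|V_\tau\|_F^2)\le k/2.$$

Lemma 3 with $z=1-10/T$ now gives, for $T\ge480$,

$$\mathbb E\Phi(U_\tau V_\tau)\ge\frac16\cdot\frac T{20}-1-k\ge\frac T{480}.$$

On the other hand, $\sum_jj^2z^j\le2/(1-z)^3$. Lemma 2 and $T\le m^{1/8}$ therefore give

$$\mathbb E\Phi(U_\tau V_\tau)\le T\cdot O\big(T^{7/2}m^{-1/2}\ln^6m\big)\le T\cdot O\big(m^{-1/16}\ln^6m\big).$$

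The two bounds are incompatible for $m\ge m_0$. ∎

## Appendix D: Reductions to Optimization

Let $T\le m^{1/8}$ be a positive integer. Put $J=2560T$, $M=UV$, and $g=\mathbf 1/\sqrt m$. Define

$$r(q)=\|Mq-q\|,\qquad\Gamma(w,q)=\|Uw-q\|^2+\|w-Vq\|^2.$$

Then $r(q)^2\le2\Gamma(w,q)$ and $\Gamma(Vq,q)=r(q)^2$.

*Lemma 5:* With probability $1-o(1)$ as $m\to\infty$, both of the following hold.

1. Some $q^\circ$ has $\langle g,q^\circ\rangle=1$, $\|q^\circ\|^2\le16J$, and $r(q^\circ)^2\le16/J$.
2. Every $q$ with $\langle g,q\rangle>0$ and $\langle g,q\rangle^2\ge8T\,r(q)^2$ satisfies (2).

*Proof:* The matrix $M$ is Haar. Let $g_0=g$, and let $g_j$ be the normalized component of $Mg_{j-1}$ orthogonal to $g_0,\dots,g_{j-1}$.

Given the preceding products, $Mg_{j-1}$ is uniform on the unit sphere of a subspace of dimension $m-j+1$. Its projection onto the span of $g_0,\dots,g_{j-1}$ has expected squared norm at most $j/(m-j+1)$. Hence $\mathbb E\|Mg_{j-1}-g_j\|=O(\sqrt{j/m})$ for $j\le2J$.

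Since $|\langle g,M^jg\rangle|\le\|M^jg-g_j\|\le\sum_{i\le j}\|Mg_{i-1}-g_i\|$, we get

$$\mathbb E\sum_{j=1}^{2J}|\langle g,M^jg\rangle|=O(J^{5/2}/\sqrt m)=o(1).$$

Assume from now on that this sum is at most $1/4$. Bounding the row sums of the Gram matrix gives, for all coefficients $\beta_j$,

$$\Big\|\sum_{|j|\le J}\beta_jM^jg\Big\|^2\le2\sum_j\beta_j^2. \tag{13}$$

Let $u=\sum_{|j|<J}(1-|j|/J)M^jg$. Then $\langle g,u\rangle\ge1/2$, and (13) gives $\|u\|^2\le4J$ and $r(u)^2\le4/J$. Taking $q^\circ=u/\langle g,u\rangle$ proves part 1.

For part 2, use the identity

$$I=\frac1T\sum_{j=0}^{T-1}M^j+\sum_{j=0}^{T-1}\frac{T-1-j}T\,M^j(I-M).$$

With $M^\top=M^{-1}$ and (13), it gives $\langle g,q\rangle\le\sqrt{2/T}\,\|q\|+\sqrt{2T}\,r(q)$. If $\langle g,q\rangle\ge\sqrt{8T}\,r(q)$, then $\|q\|\ge T\,r(q)$. ∎

*Proof of Theorem 5:* It suffices to use two nodes. Let $m$ be the largest power of two with $2m+1\le n$, and let $H$ be an orthogonal Hadamard matrix of order $m$. Put $\lambda^2=m/(10\ln m)$ and $\beta=1/(8\sqrt{mJ})$. Up to zero padding, the instance is

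$$A_1=\lambda\begin{bmatrix}HU\\H\\0\end{bmatrix},\qquad A_2=\lambda\begin{bmatrix}-H\\-HV\\g^\top\end{bmatrix},\qquad y=\lambda\beta\,e_{2m+1}.$$

The matrices $HU$ and $HV$ are Haar. Each of their entries exceeds $1/\lambda$ in absolute value with probability at most $2e^{-m/(2\lambda^2)}=2m^{-5}$. The instance thus has entries in $[-1,1]$ with probability $1-o(1)$. A node whose entries are out of range substitutes zeros.

Assume that the entries are in range and that the conclusions of Lemma 5 hold. If the nodes output $w$ and $q$, then

$$f(w,q)=\frac{\lambda^2}{2n}\Big(\Gamma(w,q)+(\langle g,q\rangle-\beta)^2\Big). \tag{14}$$

The point $\beta(Vq^\circ,q^\circ)$ has $\ell_1$ norm at most $8\beta\sqrt{mJ}=1$. At this point, the bracket in (14) is at most $16\beta^2/J$.

Suppose that

$$\alpha\le\frac{\lambda^2\beta^2}{2nJ}=\frac{c_4}{nT^2\ln m}. \tag{15}$$

By Markov's inequality, the bracket at the output is at most $18\beta^2/J$ with probability at least $1/2$. In that case $\langle g,q\rangle\ge\beta/2$ and $r(q)^2\le36\beta^2/J$. Since $J=2560T$, part 2 of Lemma 5 gives (2). The overall success probability is at least $1/2-o(1)\ge1/3$.

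Choose the largest integer $T\le m^{1/8}$ satisfying (15). If $T\ge T_0$, Theorem 4 gives the stated bound. If there is no such $T\ge T_0$, then $\sqrt{n/(\alpha\ln n)}=O(n)$, and Theorem 3 with two nodes suffices. ∎

*Proof of Corollary 2:* Call the designated node node 2. Take $m=\lfloor n/2\rfloor$ and $T=\lfloor\sqrt{\kappa/3}/2560\rfloor$, so that $T_0\le T\le m^{1/8}$. By scaling, assume that $\mu=J^{-2}$. Write $x=(w,q)$, with one additional coordinate if $n$ is odd, and set

$$f_1=\tfrac12\|Uw-q\|^2+\tfrac\mu2\|x\|^2,\qquad f_2=\tfrac12\|w-Vq\|^2+\tfrac\mu2\|x\|^2-\langle g,q\rangle.$$

Both Hessians have eigenvalues in $[\mu,2+\mu]\subseteq[\mu,\kappa\mu]$.

On the event of Lemma 5, $F(tVq^\circ,tq^\circ)\le40t^2/J-t$ for every $t$. Hence $\min F\le-J/160$. Since $F(0)=0$, a successful output has $F(x)\le-J/320$, and therefore

$$\langle g,q\rangle\ge J/320+r(q)^2/4.$$

The arithmetic–geometric mean inequality gives $\langle g,q\rangle^2\ge J\,r(q)^2/320=8T\,r(q)^2$. Thus (2) holds with probability at least $1/2-o(1)$. Theorem 4 gives a cost of $\Omega(mT)=\Omega(n\sqrt\kappa)$. ∎

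## References

[1] J. Lou and Y.-M. Cheung, "An uplink communication-efficient approach to featurewise distributed sparse optimization with differential privacy," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, doi: 10.1109/TNNLS.2020.3020955.

[2] A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, and F. Sha, "A distributed Frank–Wolfe algorithm for communication-efficient sparse learning," in *Proc. SDM*, 2015.

[3] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[4] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[5] "Scalable estimation and inference for feature-distributed high-dimensional data," 2026, arXiv:2612.12417.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[7] Z. Chen, L. Luo, and Z. Zhang, "Communication lower bounds for distributed convex optimization: Partition data on features," 2016, arXiv:1612.00599.

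[8] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[9] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[10] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," 2026, arXiv:2609.10874.

[11] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," in *Proc. NeurIPS*, 2021.

[12] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[13] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

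[15] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, 2012.

[16] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[17] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[18] Y. T. Lee and A. Sidford, "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems," in *Proc. FOCS*, 2013.

[19] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of gap-Hamming-distance," *SIAM J. Comput.*, 2012.

[20] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *Proc. STOC*, 2012.

[21] U. Girish, M. Sinha, A. Tal, and K. Wu, "Fourier growth of communication protocols for XOR functions," in *Proc. FOCS*, 2023.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
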